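# Maximizing expected utility of independent items over a knapsack constraint: the rank of the utility determines the running time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the expected utility knapsack problem one selects items with random values, within a budget, to maximize the expected utility of their total. For independent values and an efficiently computable concave utility $f$, we show that the time needed for a $(1-\epsilon)$-approximation is governed by the numerical rank $r$ of the kernel $f(s)+f(t)-f(s+t)$. One algorithm serves all such utilities in time $(1/\epsilon)^{O(1+r)}$ times a polynomial in the input size. Under a non-uniform Exponential Time Hypothesis (ETH) this is optimal, up to a polynomial change in the precision at which the rank is measured. Under ordinary ETH, the optimal dependence on $\epsilon$ is $2^{\Theta(\log^3(1/\epsilon))}$ for power utility and $2^{(1/\epsilon)^{\Theta(1)}}$ for log-utility, and it is polynomial exactly for exponential polynomials.

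*Keywords:* Knapsack problem, Utility maximization, Approximation scheme, Numerical rank, Exponential Time Hypothesis

*2020 MSC:* 90C15, 68W25, 68Q17

## 1. Introduction

We study the running time of approximation schemes for the expected utility knapsack problem. An instance has items $\mathcal U=\{1,\dots,n\}$ with nonnegative random values $\tilde a_i$ and positive integer weights $b_i$, and a budget $B$. For a fixed concave nondecreasing utility function $f$, the problem is

$$\max_{S\subseteq\mathcal U}\{F(S):=\mathbb E[f(\tilde a(S))]\mid b(S)\le B\},\tag{SP}$$

where $x(S)=\sum_{i\in S}x_i$. We write OPT for the optimal value and $L$ for the bit size of the instance.

Yu and Ahmed [1] asked how much the structure of $f$ helps beyond submodularity, which alone gives the ratio $1-1/e$ [2]. Their examples were exponential, power and log-utility. They allowed dependent values, and in that generality none of the three admits an approximation scheme unless P = NP [3]. With independent values, approximation schemes are known for concave utilities [4, 5]. The effect of $f$ must then appear in the running time, and we determine that effect.

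The relevant object is the kernel

$$K(s,t)=f(s)+f(t)-f(s+t),$$

the utility lost by receiving $s$ and $t$ together. Its numerical rank $r_f(m)$ is the largest number of eigenvalues of relative size at least $1/m$ in a matrix $(K(t_i,t_j))$ on at most $m$ points. We write $r_f(m,\ell)$ when the points have at most $\ell$ bits. For independent values with explicit distributions and an efficiently computable $f$, we make three contributions.

**One algorithm for every concave utility:** We find a $(1-\epsilon)$-approximate solution in time $m^{O(1+r_f(m,O(L)))}\,\mathrm{poly}(L)$, where $m=(1/\epsilon)^{O(1)}$ (Theorem 4). The budget is met exactly, and the algorithm uses $f$ only through evaluations. Its time never exceeds $2^{\mathrm{poly}(1/\epsilon)}\mathrm{poly}(L)$, so it is an efficient polynomial time approximation scheme (EPTAS).

**A matching lower bound for every concave utility:** If the rank is unbounded and a non-uniform form of ETH holds, then time $m^{\Omega(r_f(m,m))}$ is necessary on instances with $L,1/\epsilon\le m^{O(1)}$, even with unit weights (Theorem 10). On such instances the two bounds agree up to replacing $m$ by a fixed power of $m$.

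**The classical utilities:** The three examples of [1] fall into three different classes. For these results ordinary ETH suffices (Section 5).

| Utility | Rank $r_f(m)$ | Optimal dependence on $\epsilon$ |
|---|---|---|
| $1-e^{-\alpha t}$, or any exponential polynomial | $O(1)$ | $\mathrm{poly}(1/\epsilon)$ |
| $t^p$ with $0<p<1$, or $((1+t)^p-1)/p$ with $0\ne p<1$ | $\Theta(\log^2m)$ | $2^{\Theta(\log^3(1/\epsilon))}$ |
| $\log(1+t)$, or $\min(t,1)$ | $m^{\Theta(1)}$ | $2^{(1/\epsilon)^{\Theta(1)}}$ |

Under ETH, no utility outside the first row has a fully polynomial scheme (FPTAS).

The closest earlier work is by Li and Deshpande [4]. They treat more general constraints, and obtain additive error $\epsilon$ in time $(n/\epsilon)^{O(k)}$ when $f$ is approximated by $k$ exponentials with bounded coefficients. The tractability of exponential sums is thus their idea. Their scheme for concave utilities, and those of Bhalgat and Khanna [5] and Li and Yuan [6], have running times whose degree in $n$ grows as $\epsilon\to0$. We know of no earlier EPTAS for all concave utilities, and no earlier superpolynomial lower bound for power utility with independent values. For other objectives, De [7] gives a quasi-polynomial dependence on $\epsilon$ for Bernoulli chance constraints, and schemes for expected maxima and top-$k$ sums appear in [8, 9, 10].

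We borrow mean-preserving rounding of small values from [11, 6], trimming of dynamic programs from [12], and the maximal volume principle from [13]. Our lower bound passes through low-rank binary quadratic programming, whose convex case was recently proved hard in the rank parameter [14, 15] (see also [16]). We prove the quantitative version that we need.

## 2. Numerical Rank of a Utility Function

The following assumption holds throughout, except that Section 3.2 replaces explicit distributions by samples.

**Assumption 1.** The function $f:\mathbb R_+\to\mathbb R_+$ is continuous, nondecreasing and concave, with $f(0)=0<f(1)$. At a rational $t$ it can be evaluated to within $2^{-k}$ in time polynomial in $k$ and the length of $t$. The values $\tilde a_i$ are independent, and each is given by a finite list of rational outcomes and probabilities, written in binary.

Concavity gives $f(\lambda t)\ge\lambda f(t)$ for $0\le\lambda\le1$. It also gives $0\le f(s'+t)-f(s+t)\le f(s')-f(s)$ for $s\le s'$. Hence $f$ is subadditive, and

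$$0\le K(s,t)\le\min\{f(s),f(t)\},\qquad |K(s,t)-K(s',t)|\le|f(s)-f(s')|.\tag{1}$$

We say that a rational has length at most $\ell$ if its numerator and denominator are below $2^\ell$.

**Definition 2.** Take at most $m$ nonnegative rationals $t_j$ of length at most $\ell$, not all zero. Count the eigenvalues of the symmetric matrix $(K(t_i,t_j))$ whose absolute value is at least $\max_jf(t_j)/m$. The *rank* $r_f(m,\ell)$ is the largest possible count, and $r_f(m)=\max_\ell r_f(m,\ell)$.

The rank is at most $m$, is nondecreasing in $m$ and $\ell$, and is unchanged when $f$ is multiplied by a positive constant. The next lemma shows that this many test points describe the whole kernel.

**Lemma 3.** *Let $D$ be the set of multiples of $1/Q$ in $[0,A]$, all of length at most $\ell$, and let $1/\delta\ge100$ be an integer. In time $\mathrm{poly}(\ell,1/\delta)$ we can find $z_1,\dots,z_d\in D$ with $f(z_j)\le2/\delta$ and $d\le\min\{\delta^{-4},r_f(\delta^{-14},\ell)\}$ that have the following property. For each $z\in D$ there are $w_j(z)\in[-2,2]$ such that*

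$$\Big|K(x,z)-\sum_{j=1}^dw_j(z)K(x,z_j)\Big|\le\delta\,(1+f(x))(1+f(z))\quad\text{for all }x\in D.\tag{2}$$

*Proof.* For $\gamma\le R$, a $(\gamma,R)$-net is a subset of $D$ on which $f\le2R$ and which contains, for each $x\in D$ with $f(x)\le R$, a point $t$ with $|f(x)-f(t)|\le\gamma$. Binary search at the levels $0,\gamma/2,\gamma,\dots$ up to $R+\gamma$, with $f$ evaluated to within $\gamma/10$, gives a net of at most $2R/\gamma+3$ points.

Let the *columns* be a $(\delta^2,\delta^{-1})$-net, so there are at most $\delta^{-4}$ of them. Let the *rows* be a $(\delta^6,\delta^{-7})$-net. Let $\hat K$ be a rational matrix on these rows and columns whose entries are within $\delta^{20}$ of those of $K$.

For a row set $I$ and a column set $J$ of equal size, define the potential $|\det\hat K_{IJ}|\,\delta^{-2|I|}$. Start from the empty sets, whose potential is 1. Apply any of the following moves as long as it more than doubles the potential: exchange a column, add a row and a column, or delete a row and a column. The potential is at most $2^{\mathrm{poly}(1/\delta)}$, so the search stops in polynomial time. Let $J=\{z_1,\dots,z_d\}$ be the final column set, and put $w(z)=\hat K_{IJ}^{-1}\hat K_{Iz}$ for each column $z$.

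Since no move applies, Cramer's rule, the Schur complement formula and the cofactor formula give, respectively,

$$|w_j(z)|\le2,\qquad|\hat K_{xz}-\hat K_{xJ}w(z)|\le2\delta^2\ \text{ for every row }x,\qquad|(\hat K_{IJ}^{-1})_{ji}|\le2\delta^{-2}.$$

By the last bound, all singular values of $\hat K_{IJ}$ are at least $\delta^2/(2d)\ge\delta^6/2$. Those of $K_{IJ}$ are therefore at least $\delta^6/4$. So the symmetric kernel matrix on $I\cup J$ has $d$ eigenvalues of absolute value at least $\delta^6/4$. It uses at most $2\delta^{-4}$ points, on which $f\le2\delta^{-7}$. This proves $d\le r_f(\delta^{-14},\ell)$.

It remains to prove (2). If $f(z)>1/\delta$, take $w(z)=0$ and use $K(x,z)\le f(x)$. Otherwise take $w(z)=w(z')$ for a column $z'$ with $|f(z)-f(z')|\le\delta^2$. If $f(x)>\delta^{-7}$, the left side of (2) is at most $(2d+1)\cdot2/\delta\le\delta f(x)$. If $f(x)\le\delta^{-7}$, move $x$ to a nearby row. By (1), the left side is then at most $\delta^2+(2d+1)(\delta^6+\delta^{20})+2\delta^2\le\delta$. $\square$

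Given the test points, define the *signature* of a $D$-valued random variable $X$ as

$$\sigma(X)=\big(\mathbb Ef(X),\ \mathbb EK(X,z_1),\dots,\mathbb EK(X,z_d)\big).$$

Every coordinate lies in $[0,\mathbb Ef(X)]$. For a $D$-valued $Z$, let $\bar w(Z)=(1,-\mathbb Ew_1(Z),\dots,-\mathbb Ew_d(Z))$, so that $\|\bar w(Z)\|_1\le2d+1$. The left side of (2) vanishes at $x=0$. Hence, for independent $X$ and $Z$,

$$\big|\mathbb Ef(X+Z)-\mathbb Ef(Z)-\langle\bar w(Z),\sigma(X)\rangle\big|\le\delta\,\big(\Pr\{X\ne0\}+\mathbb Ef(X)\big)\big(1+\mathbb Ef(Z)\big).\tag{3}$$

## 3. An Approximation Scheme for Every Concave Utility

By (3), sets with close signatures are nearly interchangeable, so a dynamic program needs to keep only one of them. Each interchange introduces an error, and there may be $n$ interchanges. To remove this dependence on $n$, we select the items of small utility by linear programming and run the dynamic program only on the others.

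Delete the items with $b_i>B$, and assume $\mathrm{OPT}>0$. Let $1/\epsilon\ge2$ be an integer and set

$$M=\frac{16}{\epsilon^2},\quad\delta_1=\frac{\epsilon}{30M},\quad\eta=\frac{\epsilon\delta_1^8}{100},\quad k=\frac{3M}{\eta}+1,\quad\delta_2=\frac{\epsilon}{16k},\quad\gamma=\frac{\epsilon\delta_2^4}{18k}.$$

Let $a_{\min}$ and $a_{\max}$ be the smallest and largest positive outcomes in the instance, and let $Q$ be a common denominator of all outcomes. Let $D$ consist of the multiples of $1/Q$ in $[0,2n^2a_{\max}]$. These have length $O(L)$. Compute a rational $V_0$ between $\max_iF(\{i\})$ and twice that number.

For a threshold $\tau$, define *rounded values* $a_i$, using independent coins. If $\tilde a_i\ge\tau$, then $a_i=\tilde a_i$. Otherwise $a_i=\tau$ with probability $\tilde a_i/\tau$, and $a_i=0$ with the remaining probability. Put

$$p_i=\Pr\{a_i\ne0\}=\mathbb E\min(\tilde a_i/\tau,1).$$

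---

**Algorithm 1:** Signatures

For each $\tau=2^ja_{\min}\le2na_{\max}$ with $j\ge0$, and each $V\in\{V_0,2V_0,\dots,2^{\lceil\log_2n\rceil}V_0\}$, perform Steps 1–4 with the utility $f/V$ and the rounded values.

1. Apply Lemma 3 with $\delta_1$ and with $\delta_2$. This gives signatures $\sigma$ and $\sigma'$, with $d$ and $d'$ test points.
2. Estimate each $u_i=\mathbb Ef(a_i)$ to within $\eta$. Call $i$ *light* if the estimate is at most $2\eta$, and *heavy* otherwise. For each light $i$, compute $\hat\sigma_i$ with $\|\hat\sigma_i-\sigma(a_i)\|_\infty\le\eta/n$.
3. Start with an empty table. For each $y\in(\eta\mathbb Z\cap[0,3M])^{d+1}$, consider the following linear program over the light items:
$$\min\Big\{\sum b_ix_i\ \Big|\ \big\|\sum x_i\hat\sigma_i-y\big\|_\infty\le2\eta,\ \sum p_ix_i\le2M,\ 0\le x\le1\Big\}.$$
If it is feasible, find an optimal vertex $x$ and insert $C_y=\{i:x_i=1\}$.
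4. Run one round for each heavy item $h$, in a fixed order. For every set $S$ in the table at the start of the round, insert $S\cup\{h\}$.

*To insert $S$:* discard it if $b(S)>B$. Otherwise estimate $\sigma'(a(S))$ to within $\gamma$ in each coordinate, and discard $S$ if the first coordinate exceeds 2. The estimate lies in a cell of the grid of side $\gamma$. That cell keeps whichever of $S$ and its current occupant has smaller weight.

**Result:** among the sets in all final tables, one with the largest estimate of $F$, where estimates lie in $[(1-\epsilon)F,F]$.

---

**Theorem 4.** *There is an absolute constant $c$ such that, under Assumption 1, Algorithm 1 returns a feasible set $S$ with $F(S)\ge(1-8\epsilon)\mathrm{OPT}$ in time*

$$m^{O(1+r_f(m,\,cL))}\,\mathrm{poly}(L),\qquad m=\epsilon^{-c}.$$

**Remark 5.** Since $r_f(m)\le m$, the scheme is an EPTAS for every $f$. It need not know the rank. We have not tried to optimize $c$.

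### 3.1. Proof of Theorem 4

We first bound the running time. An expectation $\mathbb Ef(z+a(S))$ can be computed to relative error $\beta$ in time polynomial in $L$ and $1/\beta$. To do so, convolve the items one at a time, and round every positive partial sum down to a power of $1+\beta/n$. The total shrinks by a factor of at least $1-\beta$, and hence so does its utility. The same procedure estimates $F$.

We have $\mathbb EK(X,z)=\mathbb Ef(X)+f(z)-\mathbb Ef(X+z)$. After scaling by $V$, these terms are at most $n+2/\delta_2$ for feasible sets and test points. So all signatures can be estimated in polynomial time.

There are $\mathrm{poly}(L)$ pairs $(\tau,V)$. Each uses $(3M/\eta+1)^{d+1}$ linear programs and at most $(5/\gamma+1)^{d'+1}$ cells. Since $d,d'\le r_f(\delta_2^{-14},O(L))$, the time bound follows.

Now fix an optimal set $S^*$. Jensen's inequality gives $\mathbb Ef(a(S))\le F(S)$ for all $S$ and $\tau$. For a suitable $\tau$, rounding costs $S^*$ very little.

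**Lemma 6.** *For one of the thresholds $\tau$ that are tried, $p(S^*)\le2M$ and $\mathbb Ef(a(S^*))\ge(1-\epsilon)\mathrm{OPT}$.*

*Proof.* Take the smallest $\tau=2^ja_{\min}$ with $p(S^*)\le2M$. The condition holds once $\tau\ge na_{\max}$, so this threshold is tried. If $j=0$, rounding changes nothing. Otherwise $p(S^*)>M$, because halving $\tau$ at most doubles each $p_i$.

Let $W=\tilde a(S^*)$. The sum $\sum_{i\in S^*}\min(\tilde a_i/\tau,1)$ is at most $W/\tau$. It has mean $p(S^*)$ and variance at most $p(S^*)$. Chebyshev's inequality gives $\Pr\{W<\tau M/2\}\le4/M$. Since $f$ is nondecreasing, this event contributes at most $(4/M)\mathrm{OPT}$ to $\mathbb Ef(W)$.

Next condition on values $\tilde a$ with $W\ge\tau M/2$. Then $W'=a(S^*)$ has mean $W$ and variance at most $\tau W$. Concavity gives $f(W')\ge f(W)(1-|W'-W|/W)$. So the conditional mean of $f(W')$ is at least $(1-\sqrt{2/M})f(W)$. The total relative loss is at most $4/M+\sqrt{2/M}\le\epsilon$. $\square$

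Fix this $\tau$. By subadditivity, one of the values $V$ satisfies $\mathrm{OPT}\le V\le2\,\mathrm{OPT}$. Fix it too, write $f$ for $f/V$, and let $F'(S)=\mathbb Ef(a(S))$. Then $F'(S)\le1$ for every feasible $S$.

For $i\in S$, let $N_i$ count the nonzero values in $S\setminus\{i\}$. Then $f(a(S))\ge\max_{i\in S}f(a_i)\ge\sum_{i\in S}f(a_i)/(1+N_i)$. Independence and Jensen's inequality give $F'(S)\ge u(S)/(1+p(S))$. Therefore

$$u(S)\le3M\quad\text{whenever }b(S)\le B\text{ and }p(S)\le2M.\tag{4}$$

Split $S^*$ into its light part $C^*$ and its heavy part $H^*$. Light items have $u_i\le3\eta$ and heavy items have $u_i>\eta$. So (4) gives $|H^*|+1\le k$.

**Lemma 7.** *Step 3 inserts a set $C$ with $b(C)\le b(C^*)$ and $F'(C\cup H^*)\ge F'(S^*)-2\epsilon$.*

*Proof.* Write $\lambda(S)=\sum_{i\in S}\sigma(a_i)$. Obtain $y$ by rounding $\lambda(C^*)$ down to the grid. By (4), this $y$ is tried, and the indicator vector of $C^*$ is feasible for its linear program. Hence $C=C_y$ satisfies $b(C)\le b(C^*)$ and $p(C)\le2M$. A vertex has at most $d+2$ fractional coordinates, so

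$$\|\lambda(C)-\lambda(C^*)\|_\infty\le3\eta(d+2)+4\eta\le10(d+1)\eta.\tag{5}$$

We interpolate between $C^*$ and $C$. For $\theta\in[0,1]$, let $R$ contain each light item $i$ independently with probability $\theta\mathbf 1_C(i)+(1-\theta)\mathbf 1_{C^*}(i)$. Put $W=a(H^*\cup R)$ and $g(\theta)=\mathbb Ef(W)$. Subadditivity gives $g(\theta)\le F'(S^*)+F'(C)\le2$.

Let $W_i$ be the sum $W$ with item $i$ omitted, and let $a_i'$ be an independent copy of $a_i$. Then

$$g'(\theta)=\sum_{i\in C\setminus C^*}\partial_i-\sum_{i\in C^*\setminus C}\partial_i,\qquad\partial_i=\mathbb E[f(W_i+a_i')-f(W_i)].$$

The event $W\ne W_i$ has probability at most $p_i$ and is independent of $a_i'$. Every increment caused by adding $a_i'$ lies in $[0,f(a_i')]$. So replacing $W_i$ by $W$ changes $\partial_i$ by at most $p_iu_i\le3\eta p_i$. By (3),

$$|\partial_i-\langle\bar w(W),\sigma(a_i)\rangle|\le3\eta p_i+3\delta_1(p_i+u_i).$$

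We have $p(C\cup C^*)\le4M$, and (4) gives $u(C\cup C^*)\le6M$. Summing over $i$ and using (5) with $d\le\delta_1^{-4}$, we obtain

$$|g'(\theta)|\le10(2d+1)(d+1)\eta+12M\eta+30M\delta_1\le2\epsilon.$$

Since $g(0)=F'(S^*)$ and $g(1)=F'(C\cup H^*)$, the lemma follows. $\square$

Let $h_1,\dots,h_q$ be the items of $H^*$ in the order of Step 4, and let $H_j=\{h_{j+1},\dots,h_q\}$. Put $S_0=C$. Given $S_j$, let $S_j'$ be the occupant of its cell at the start of the round of $h_{j+1}$, or at the end of Step 4 if $j=q$. For $j<q$, put $S_{j+1}=S_j'\cup\{h_{j+1}\}$.

The weight of a cell's occupant never increases. By induction,

$$b(S_j')\le b(S_j)\le b(S^*)-b(H_j).$$

So every $S_j$ is feasible and is assigned a cell. Both $S_j$ and $S_j'$ are disjoint from $H_j$, and their signatures $\sigma'$ differ by at most $3\gamma$ in each coordinate. Apply (3) to each of them with $Z=a(H_j)$:

$$|F'(S_j\cup H_j)-F'(S_j'\cup H_j)|\le8\delta_2+3(2d'+1)\gamma\le\epsilon/k.$$

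We have $S_j'\cup H_j=S_{j+1}\cup H_{j+1}$ and $q+1\le k$. Summing over $j$ gives $F'(S_q')\ge F'(C\cup H^*)-\epsilon$. Returning to the original scale, Lemmas 6 and 7 give

$$F(S_q')\ge(1-\epsilon)\mathrm{OPT}-3\epsilon V\ge(1-7\epsilon)\mathrm{OPT}.$$

The final selection loses at most a further factor $1-\epsilon$. $\square$

### 3.2. Combining sampling and Algorithm 1

As in [1], the distributions may be available only through samples.

**Corollary 8.** *Suppose the independent values are given by a sampling oracle that returns rationals of bounded length, and $\mathbb E[f(\tilde a_i)^2]\le\rho\,\mathrm{OPT}^2$ for all $i$, with $\rho\ge1$ known. Run Algorithm 1 on the product of the empirical distributions of $N=\tilde O(\rho n^2/(\epsilon\nu)^2)$ samples per item. With probability at least $1-\nu$, the result is a $(1-10\epsilon)$-approximate solution of (SP).*

*Proof.* Let $G_i$ and $\hat G_i$ be the true and empirical distribution functions of $f(\tilde a_i)$, and let $\Delta_i=\int|G_i-\hat G_i|$. For every $z$, the quantity $f(z+t)$ is a 1-Lipschitz function of $f(t)$. Replacing the distributions one at a time therefore changes each $F(S)$ by at most $\sum_i\Delta_i$ in total.

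Let $q(y)=1-G_i(y)\le\min(1,\rho\,\mathrm{OPT}^2/y^2)$. Then $\mathbb E|G_i(y)-\hat G_i(y)|\le\min(\sqrt{q(y)/N},2q(y))$. Integration gives $\mathbb E\Delta_i\le\sqrt\rho\,\mathrm{OPT}\,(3+\ln N)/\sqrt N$. By Markov's inequality, $\sum_i\Delta_i\le\epsilon\,\mathrm{OPT}$ with probability at least $1-\nu$. Now apply Theorem 4. $\square$

## 4. A Lower Bound for Every Concave Utility

Say that a graph has *size* $N$ if it has at most $N$ vertices and at most $N$ edges. ETH implies that, for some $\kappa>0$, no algorithm decides 3-colorability at size $N$ in time $O(2^{\kappa N})$ [17]. By *non-uniform ETH* we mean the stronger hypothesis that, for some $\kappa>0$ and all sufficiently large $N$, this problem has no circuit of size $2^{\kappa N}$. Algorithms below are deterministic.

The reduction itself needs no complexity assumption. It turns every two large eigenvalues of the kernel into $\log_2m$ vertices of a coloring problem.

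**Theorem 9.** *There is an absolute constant $c$ with the following property. Suppose we are given points witnessing $r_f(m,m)\ge2d+3$, with $d\ge1$, and a graph of size $d\lfloor\log_2m\rfloor$. In time $\mathrm{poly}(m)$ we can construct an instance of (SP) with independent values, unit weights and $L\le m^c$. From any $(1-m^{-c})$-approximate solution of it, we can decide in time $\mathrm{poly}(m)$ whether the graph is 3-colorable.*

**Theorem 10.** *Assume non-uniform ETH, and let $r_f(m,m)$ be unbounded. For all large $m$, every algorithm that achieves ratio $1-m^{-c}$ takes time $m^{\Omega(r_f(m,m))}$ on some instance with unit weights and $L\le m^c$.*

*Proof.* Let $T$ be its worst-case time on these instances, and take $d=\lfloor(r_f(m,m)-3)/2\rfloor$. Hardwire the witnessing points. Theorem 9 then gives circuits of size $(m+T)^{O(1)}$ for graphs of size $d\lfloor\log_2m\rfloor$. Since $d\to\infty$, this forces $T\ge m^{\Omega(d)}$. $\square$

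### 4.1. Proof of Theorem 9

We give each item a very small probability of a nonzero value. Then $F$ is nearly a quadratic function whose matrix is $K$. The large eigenvalues of $K$ may have either sign, so we need hard quadratic problems of both signs. Put $h=\lfloor\log_2m\rfloor$, and note that $d\le m$.

**Lemma 11.** *Given $\chi\in\{-1,1\}$ and a graph of size $dh$, we can construct in time $m^{O(1)}$ a function*

$$\Psi(x)=c_0+\sum_{i=1}^kc_ix_i+\chi\Big\|\sum_{i=1}^kx_iv_i\Big\|^2,\qquad c_i\in\mathbb Z,\ v_i\in\mathbb Z^d,$$

*with $k$ and all coefficients bounded by $m^{O(1)}$. It satisfies $\Psi\le0$ on $\{0,1\}^k$, and it attains $0$ there if and only if the graph is 3-colorable.*

*Proof.* First let $\chi=-1$. Introduce a binary variable for each vertex and color, and a binary slack variable for each edge and color. Require the three variables of each vertex to sum to 1. For each edge and color, require the two endpoint variables and the slack to sum to 1. These equations are solvable exactly when the graph is 3-colorable.

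There are at most $4dh$ equations. Split them into $d$ groups of at most $4h$, and add the equations of each group with multipliers $1,4,4^2,\dots$. Every left side lies in $\{0,1,2,3\}$, so the combined system is equivalent to the original one. It reads $\sum x_iv_i=v_0$ in $\mathbb Z^d$, with entries at most $m^8$. Take $\Psi(x)=-\|\sum x_iv_i-v_0\|^2$.

Now let $\chi=1$. Split the vertices into $d$ blocks of $h$, adding isolated vertices if necessary. Identify the colorings of a block with $\{0,\dots,q-1\}$, where $q=3^h\le m^2$. Consider the following list of vectors $u_g$: the unit vectors $e_j$, and the vectors $e_j+qe_l$ and $e_j-qe_l$ for all ordered pairs $j\ne l$. Then

$$\sum_gu_gu_g^\top=\Delta I,\qquad\Delta=1+2(d-1)(1+q^2).$$

Let $A_g$ be the set of numbers $\langle u_g,y\rangle$, where $y$ ranges over the proper colorings of the subgraph induced by the one or two blocks involved in $u_g$. If some $A_g$ is empty, the graph is not colorable and we output $\Psi=-1$.

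The graph is colorable exactly when some $y\in\mathbb R^d$ satisfies $\langle u_g,y\rangle\in A_g$ for all $g$. Indeed, the unit vectors force $y_j\in\{0,\dots,q-1\}$, and then $y_j+qy_l$ determines the pair $(y_j,y_l)$.

For any numbers $\omega_g$, put $y=\sum_g\omega_gu_g/\Delta$. Expanding the square gives

$$\Big\|\sum_g\omega_gu_g\Big\|^2-\Delta\sum_g\omega_g^2=-\Delta\sum_g(\omega_g-\langle u_g,y\rangle)^2.\tag{6}$$

This vanishes exactly when $\omega$ has the form $(\langle u_g,y\rangle)_g$ for some $y$.

Write $A_g=\{\alpha_0<\alpha_1<\cdots\}$, and introduce a binary variable $x_{gi}$ for each interval $[\alpha_{i-1},\alpha_i]$. Define

$$\omega_g=\alpha_0+\sum_ix_{gi}(\alpha_i-\alpha_{i-1}),\qquad\rho_g=\alpha_0^2+\sum_ix_{gi}(\alpha_i^2-\alpha_{i-1}^2).$$

Here $\rho_g-\alpha_0^2$ is the integral of $2t$ over the chosen intervals. Likewise $\omega_g^2-\alpha_0^2$ is its integral over $[\alpha_0,\omega_g]$, which has the same total length. Thus $\rho_g\ge\omega_g^2$, with equality exactly when the chosen intervals form an initial segment. Initial segments give precisely the values $\omega_g\in A_g$. By (6), the function $\Psi=\|\sum_g\omega_gu_g\|^2-\Delta\sum_g\rho_g$ has the required properties. $\square$

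We now build the instance. Pad the witnessing points with zeros to obtain $t_1,\dots,t_m$. Scale $f$ so that $\max_jf(t_j)=1$, attained at the index $*$. Write $\phi=(f(t_j))_j$, and write $K$ for the kernel matrix, whose entries lie in $[0,1]$.

At least $d+2$ of the large eigenvalues have the same sign. So for some $\chi\in\{-1,1\}$ there is a subspace of dimension $d+2$ on which $-\chi\,y^\top Ky\ge\|y\|^2/m$. Intersect it with the hyperplanes orthogonal to $\phi$ and to $K\mathbf 1$. Normalizing a basis gives an $m\times d$ matrix $Y$ with $\|Y\|\le\sqrt{2m}$ and

$$Y^\top\phi=0,\qquad Y^\top K\mathbf 1=0,\qquad Y^\top KY=-2\chi I.\tag{7}$$

We first work with this exact $Y$ and address precision afterwards.

Take $\Psi$ from Lemma 11 for this $\chi$. Create $2k$ items of unit weight, with $v_i=0$ and $c_i=0$ for $i>k$, and set $B=k$. Let $\Lambda=m^{O(1)}$ be an integer that is at least $m$, $k$, and every $|c_i|+\|v_i\|^2$ and $2\|Yv_i\|_\infty$. Put $\theta=1/(130\Lambda^{11})$ and

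$$\pi_i=\theta(\Lambda\mathbf 1+Yv_i)+\theta^2(c_i+\chi\|v_i\|^2)\,e_*.$$

The entries of $\pi_i$ lie in $[0,2\theta\Lambda]$, so they sum to at most $2\theta\Lambda^2<1$. Item $i$ takes the value $t_j$ with probability $\pi_{ij}$, and the value 0 with the remaining probability.

Let $|S|=k$. The expected number of nonzero values in $S$ is at most $2\theta\Lambda^3$, so $F(S)\le1$. The identity

$$f(\tilde a(S))=\sum_{i\in S}f(\tilde a_i)-\sum_{\{i,i'\}\subseteq S}K(\tilde a_i,\tilde a_{i'})$$

holds whenever at most two values are nonzero. Its two sides always differ by at most $k^2$. Three or more values are nonzero with probability at most $(2\theta\Lambda^3)^3$. Hence

$$\Big|F(S)-\sum_{i\in S}\pi_i^\top\phi+\sum_{\{i,i'\}\subseteq S}\pi_i^\top K\pi_{i'}\Big|\le8\theta^3\Lambda^{11}.$$

By (7),

$$\pi_i^\top\phi=\theta\Lambda\mathbf 1^\top\phi+\theta^2(c_i+\chi\|v_i\|^2),\qquad\big|\pi_i^\top K\pi_{i'}-\theta^2\big(\Lambda^2\mathbf 1^\top K\mathbf 1-2\chi\langle v_i,v_{i'}\rangle\big)\big|\le5\theta^3\Lambda^3.$$

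Let $x^S\in\{0,1\}^k$ record which of the first $k$ items lie in $S$. For a number $F_0$ that does not depend on $S$, we obtain

$$|F(S)-F_0-\theta^2\Psi(x^S)|\le13\theta^3\Lambda^{11}=\theta^2/10.\tag{8}$$

It suffices to satisfy (7) up to a small enough error $m^{-O(1)}$, at the cost of replacing $\theta^2/10$ by $\theta^2/5$ in (8). Such a $Y$, with entries of $O(\log m)$ bits, can be computed in polynomial time. Approximate $K$ and $\phi$ by rationals. Use an approximate eigendecomposition to find a rational subspace of dimension $d+2$ on which the form is definite with margin $1/(2m)$. Intersect and orthogonalize exactly, and then normalize approximately. All probabilities are now rational, and $L\le m^{O(1)}$.

Finally, take a $(1-\theta^2/2)$-approximate solution and extend it to a set $S$ of exactly $k$ items. This does not decrease $F$. Every $x\in\{0,1\}^k$ arises from some set of $k$ items. So if the graph is colorable, then $\mathrm{OPT}\ge F_0-\theta^2/5$, and

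$$\theta^2\Psi(x^S)\ge-\theta^2/5-\theta^2/2-\theta^2/5>-\theta^2.$$

Since $\Psi$ is integer valued and nonpositive, $\Psi(x^S)=0$. If the graph is not colorable, $\Psi(x^S)<0$. Evaluating $\Psi(x^S)$ therefore decides colorability. $\square$

## 5. Power, Logarithmic and Exponential Utility Functions

It remains to estimate the rank for particular utilities. We begin with the power utilities

$$f(t)=t^p\quad(0<p<1),\qquad f(t)=\frac{(1+t)^p-1}{p}\quad(p<1,\ p\ne0),\tag{9}$$

where $p$ is a fixed rational. The second family describes constant relative risk aversion with unit initial wealth. Constants in the next two results may depend on $p$.

**Lemma 12.** *For each utility in (9), $r_f(m)=O(\log^2m)$. There is also an integer $C\ge3$ such that, for all large $J$ and $m=2^{CJ}$, points witnessing $r_f(m,m)\ge J^2$ can be computed in time $\mathrm{poly}(m)$.*

*Proof.* Both families have the form $f(t)=\int_0^\infty(1-e^{-ut})\,\mu(u)\,du$. The density $\mu(u)$ is a positive multiple of $u^{-1-p}$ for the first and of $e^{-u}u^{-1-p}$ for the second. Therefore

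$$K(s,t)=\int_0^\infty(1-e^{-us})(1-e^{-ut})\,\mu(u)\,du.\tag{10}$$

For the upper bound, take at most $m$ points, the largest being $T$. There are $\alpha\le\beta$ with $\beta/\alpha\le m^{O(1)}$ such that $f(\alpha)$ and $f(T)-f(\beta)$ are both at most $f(T)/m^3$:

- For $p>0$ we have $f(\lambda T)\le\lambda^pf(T)$ when $\lambda\le1$. Take $\alpha=m^{-3/p}T$ and $\beta=T$.
- For $p<0$ we have $f(t)\le t$, $f(T)\ge f(1)\min(T,1)$ and $\sup f-f(t)\le t^p/|p|$. Take $\alpha=f(1)\min(T,1)/m^3$ and $\beta=\min(T,m^{C'})$ for a large constant $C'$.

By (1), rows with $s<\alpha$ may be replaced by zero, and rows with $s>\beta$ by $K(\beta,\cdot)$. Each entry changes by at most $f(T)/m^3$.

By (10), $K(\cdot,t)$ is holomorphic on $\mathrm{Re}\,s>0$ and is bounded there by $2f(t)$. On an interval $[s_0,2s_0]$, the first $j$ terms of its Taylor series about $3s_0/2$ approximate it to within $3^{1-j}f(t)$. Cover $[\alpha,\beta]$ by $O(\log m)$ such intervals and take $j=O(\log m)$. The kernel matrix is then entrywise within $f(T)/m^3$ of a matrix of rank $O(\log^2m)$. The spectral norm of the difference is below $f(T)/m$, which proves the upper bound.

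For the lower bound, take $t_j=e^{30J+j/J}$ for $1\le j\le J^2$. For a unit vector $y$, put $g(u)=\sum_jy_j(1-e^{-ut_j})$. For $-1<\mathrm{Re}\,z<0$ we have $\int_0^\infty(1-e^{-ut})u^{z-1}du=-\Gamma(z)t^{-z}$. Plancherel's theorem for the Mellin transform gives

$$\int_0^\infty g(u)^2u^{-3/2}du=\frac1{2\pi}\int_{\mathbb R}\big|\Gamma(-\tfrac14+i\xi)\big|^2\,\Big|\sum_jy_jt_j^{1/4-i\xi}\Big|^2d\xi.$$

Stirling's formula gives $|\Gamma(-\frac14+i\xi)|^2=\Omega(e^{-4|\xi|})$. The functions $t_j^{-i\xi}$ are orthogonal on $[-\pi J,\pi J]$. So the right side is $\Omega(e^{-4\pi J}e^{15J})=\Omega(e^{2J})$.

We have $|g(u)|\le J\min(1,e^{31J}u)$. So the ranges $u>1$ and $u<e^{-42J}$ contribute only $O(J^2)$ to the left side, and the range between them contributes at least 1 for large $J$. On that range $\mu(u)u^{3/2}\ge e^{-O(J)}$. By (10),

$$y^\top Ky=\int_0^\infty g(u)^2\mu(u)\,du\ge e^{-O(J)}.$$

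Thus all $J^2$ eigenvalues are at least $e^{-O(J)}$, while $\max_jf(t_j)\le e^{O(J)}$. Rounding the points to multiples of $2^{-CJ}$ changes each entry by at most $2f(2^{-CJ})$, by (1). For large $C$ this is negligible, and the rounded points are the required witnesses. $\square$

**Theorem 13.** *For each utility in (9), with independent values, (SP) can be solved with ratio $1-\epsilon$ in time $2^{O(\log^3(1/\epsilon))}\mathrm{poly}(L)$. Under ETH it cannot be solved with that ratio in time $2^{o(\log^3(1/\epsilon))}\mathrm{poly}(L)$, even with unit weights.*

*Proof.* The algorithm is given by Theorem 4 and Lemma 12. For a graph of large size $N$, take $J=\lceil N^{1/3}\rceil$, $m=2^{CJ}$ and $d=\lfloor(J^2-3)/2\rfloor$. Then $d\log_2m\ge N$, so Theorem 9 applies with $\log(1/\epsilon)=O(J)$ and $L=2^{O(J)}$. The faster scheme would decide colorability in time $2^{o(J^3)}=2^{o(N)}$. $\square$

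Log-utility is the limit of the second family in (9) as $p\to0$, but it is much harder.

**Theorem 14.** *Let $f(t)=\log(1+t)$ or $f(t)=\min(t,1)$, with independent values. Then (SP) has a scheme with time $2^{\mathrm{poly}(1/\epsilon)}\mathrm{poly}(L)$. It has no FPTAS unless P = NP. Under ETH, for some $\kappa>0$, it has no scheme with time $2^{(1/\epsilon)^\kappa}\mathrm{poly}(L)$.*

*Proof.* The scheme is that of Remark 5. For the lower bounds we exhibit $q$ large eigenvalues with $m=O(q^2)$.

For log-utility, use logarithms to base 2 and take $t_j=2^{8qj}-1$ for $1\le j\le q$. (These values are exponentially large, but have polynomial length.) Then $K(t_i,t_j)=8q\min(i,j)-E_{ij}$ with $0\le E_{ij}\le1$. The inverse of the matrix $(\min(i,j))$ is tridiagonal with norm at most 4. So all eigenvalues of $K$ are at least $2q-q=q$. Since $\max_jf(t_j)=8q^2$, we get $r_f(8q^2,8q^2)\ge q$.

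For $\min(t,1)$, take $t_j=j/q$. Then $qK(t_i,t_j)=\max(i+j-q,0)$. With its columns reversed, this matrix is the square of the lower triangular all-ones matrix, so its inverse has norm at most 4. Hence $r_f(4q,4q)\ge q$.

With $q=2N+3$, Theorem 9 is a polynomial time reduction from 3-coloring at size $N$, with $1/\epsilon=N^{O(1)}$. Both lower bounds follow. $\square$

An *exponential polynomial* is a finite sum $\sum_jP_j(t)e^{\lambda_jt}$ with polynomials $P_j$ and complex numbers $\lambda_j$. Linear and exponential utilities are examples, and so are their sums.

**Corollary 15.** *Under Assumption 1 and ETH, (SP) has an FPTAS if and only if $f$ is an exponential polynomial.*

*Proof.* The kernel matrices have bounded rank exactly when the translates $f(s+\cdot)$, $s\ge0$, span a space of finite dimension. This holds for exponential polynomials, and Theorem 4 then gives an FPTAS. Conversely, translation acts on such a space as a continuous matrix semigroup $e^{sA}$, which makes $f$ an exponential polynomial (a classical fact, cf. [18]).

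Suppose that $f$ is not an exponential polynomial. For every $d$, some kernel matrix has rank at least $2d+3$, and by continuity its points may be taken rational. These fixed points witness $r_f(m,m)\ge2d+3$ for all large $m$. Apply Theorem 9 with $m=2^{\lceil N/d\rceil}$. An FPTAS would decide colorability at size $N$ in time $m^{O(1)}=2^{O(N/d)}$, where the constant in the exponent does not depend on $d$. For large $d$ this contradicts ETH. $\square$
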